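# ON THE L^p CONVERGENCE EXPONENTS OF PARTICLE FILTERS WITH EXTENDED KALMAN IMPORTANCE DISTRIBUTIONS AND POLYNOMIAL MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we determine how fast a particle filter converges when its importance distribution is computed by an extended Kalman update. We assume additive Gaussian noise, asymptotically linear dynamics with non-zero slope, a compactly supported initial distribution, and multinomial resampling. The measurement function is a polynomial of degree $k\ge2$ whose leading part vanishes only at the origin. For fixed data, a fixed time $t\ge2$, and a non-constant polynomial test function, we obtain the exact exponent of the $L^p$ error for every $p\ge1$. In the standard non-linear benchmark model, the fourth moment of the error decays with exponent about $1.863$ instead of $2$. With random walk dynamics, the central limit theorem always fails. When the error is also averaged over data generated by the model, it is $\exp(-\Theta((\log N)^{1/k}))$, and thus decays more slowly than every power of the number $N$ of particles.

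***Index Terms*—** Particle filter; convergence rate; extended Kalman filter; importance distribution; unbounded weights

## 1. INTRODUCTION

Particle filters [1, 2] are often applied to state space models with additive Gaussian noise,

$$f_t(x_t\mid x_{t-1})=\mathcal N(x_t\mid b_t(x_{t-1}),Q_t),\qquad g(y_t\mid x_t)=\mathcal N(y_t\mid h(x_t),R),\tag{1}$$

where $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$, and $Q_t$ and $R$ are positive definite. The filter estimates $\mathbb E[\phi(x_t)\mid y_{1:t}]$ from $N$ weighted samples. A standard way to draw the samples is to linearize $h$ and apply a Kalman update to each particle [2].

Hu, Schön and Ljung [3] bounded the fourth moment of the error by $C/N^2$ for a modified bootstrap filter with unbounded test functions. Mbalawata and Särkkä [4] extended the bound to general importance distributions with bounded weights. They later replaced boundedness by a seventh moment condition [5] and, for bounded test functions, by a fourth moment condition [6]. For a single importance sampling step, error bounds under weight moments of any order above one are given in [7], and the required sample size is identified in [8]. Data-averaged errors of a single step are studied in [9].

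These results do not tell which moments the weights of a Kalman importance distribution have. Such distributions are known to perform poorly in some problems [10], but we know of no exact rates for them in model (1). Example 4.2 of [4] concludes that they give a convergent filter in the benchmark model of [1, 2], as long as the Gaussian is kept from becoming singular. In that very model, however, the extended Kalman variance tends to zero as $|x_{t-1}|\to\infty$.

In this paper, we ask what happens when the variance is left as it is. We answer the question for polynomial $h$ in any dimension, under conditions H0–H3 below. For fixed data, all the $L^p$ exponents are determined by one number, the maximum of a ratio of two homogeneous polynomials. For data generated by the model, there is no polynomial rate. We also examine which of the usual remedies help.

## 2. PARTICLE FILTERING

As in [3, 4], we write $(\pi,\phi)=\int\phi\,\mathrm d\pi$. With $T_t\phi(u)=\int f_t(x\mid u)\,g(y_t\mid x)\,\phi(x)\,\mathrm dx$, the filtering distributions satisfy

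$$(\pi_t,\phi)=(\pi_{t-1},T_t\phi)/Z_t,\qquad Z_t=(\pi_{t-1},T_t1)=p(y_t\mid y_{1:t-1}).\tag{2}$$

Given the previous state $u$, let $b=b_t(u)$ and choose a linearization point $\xi=\xi_t(u)$. Let $H=h'(\xi)$ be the Jacobian, and put $\ell(x)=h(\xi)+H(x-\xi)$. The Kalman update with measurement function $\ell$ and measurement noise $\mathcal N(\bar e,\bar R)$ gives

$$P=(Q_t^{-1}+H^\top\bar R^{-1}H)^{-1},\qquad \hat x=b+PH^\top\bar R^{-1}(y_t-\bar e-\ell(b)).\tag{3}$$

The importance distribution and the weights are

$$q_t(x\mid u)=\mathcal N(x\mid\hat x,cP),\qquad \rho_t(u,x)=\frac{g(y_t\mid x)\,f_t(x\mid u)}{q_t(x\mid u)}.\tag{4}$$

Here $c>0$, the vector $\bar e$, and the positive definite matrix $\bar R$ are fixed. The *extended Kalman* choice of [2] is $\xi_t=b_t$, $c=1$, $\bar e=0$, $\bar R=R$.

We write $|v|_M^2=v^\top M^{-1}v$. Completing the square gives

$$F(x):=|x-b|_{Q_t}^2+|y_t-\bar e-\ell(x)|_{\bar R}^2=F(\hat x)+|x-\hat x|_P^2.\tag{5}$$

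**Algorithm 2.1** (Particle filter). *Draw $x_0^1,\dots,x_0^N$ independently from $\tilde\pi_0^N:=\pi_0$. For $t=1,2,\dots$, do the following.*

1. *Draw $\tilde x_t^i\sim q_t(\cdot\mid x_{t-1}^i)$ independently, and put $z_t^i=(x_{t-1}^i,\tilde x_t^i)$.*
2. *Form $\tilde\pi_t^N=\sum_i\rho_t(z_t^i)\,\delta_{\tilde x_t^i}\big/\sum_i\rho_t(z_t^i)$.*
3. *Draw $x_t^1,\dots,x_t^N$ independently from $\tilde\pi_t^N$, and let $\pi_t^N$ be their empirical measure.*

Let $\mathcal F_t$ be generated by the $z_s^i$ with $s\le t$. Given $\mathcal F_{t-1}$, the pairs $z_t^i$ are i.i.d. with law $\tilde\pi_{t-1}^N\otimes q_t$. We put $\mu_t=\pi_{t-1}\otimes q_t$, and denote the errors after and before resampling by

$$e_t(\phi)=(\pi_t^N-\pi_t,\phi),\qquad \tilde e_t(\phi)=(\tilde\pi_t^N-\pi_t,\phi).$$

## 3. CONVERGENCE WITH KALMAN IMPORTANCE DISTRIBUTIONS

We work under the following conditions.

- H0: The distribution $\pi_0$ has compact support.
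- H1: The Borel maps $b_t$ and $\xi_t$ are bounded in norm by $C_t(1+|u|)$. There is a matrix $A\ne0$ such that, for each $t$, $\xi_t(u)=Au+o(|u|)$ as $|u|\to\infty$.
- H2: The map $h$ is a polynomial of degree $k\ge2$, and its homogeneous part $\eta$ of degree $k$ vanishes only at the origin.
- H3: The function $\phi$ is either a non-constant polynomial, or a polynomially bounded Borel function with $\liminf_{|x|\to\infty}|\phi(x)-(\pi_t,\phi)|>0$.

Indicators of balls satisfy H3. A Gaussian prior on the first measured state $x_1$ is covered by taking $x_0$ deterministic.

For $z=(u,x)$, let $L(z)=\eta(Au)+\eta'(Au)(x-Au)$ and

$$I(z)=\tfrac12|\eta(u)|_R^2+\tfrac12|L(z)|_{c\bar R}^2,\qquad J(z)=\tfrac12|\eta(u)|_R^2+\tfrac12|\eta(x)|_R^2.\tag{6}$$

Both functions are homogeneous of degree $2k$, and $J>0$ away from the origin. They describe the tails of the pair $(x_{t-1},x_t)$ under the proposal and the posterior, respectively. Define

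$$\Lambda=\max_{z\ne0}\frac{I(z)}{J(z)},\qquad \alpha=\frac{\Lambda}{\Lambda-1}.\tag{7}$$

Euler's identity gives $L(u,0)=(1-k)\,\eta(Au)$, so that $1<\Lambda<\infty$. Our main results are the following.

**Theorem 3.1.** *Assume H0–H3, and fix $t\ge2$, the data $y_{1:t}$, and $p\ge1$.*

1. *The moment $(\mu_t,\rho_t^a)$ is finite for $1\le a<\alpha$ and infinite for $a>\alpha$. In particular, the weights are unbounded.*
2. *As $N\to\infty$,*
$$\mathbb E\big[|e_t(\phi)|^p\big]^{1/p}=N^{-\beta_p+o(1)},\qquad \beta_p=\min\Big\{\frac12,\ \frac1\Lambda,\ \frac1{p(\Lambda-1)}\Big\}.\tag{8}$$
3. *If $\Lambda<\min\{2,1+2/p\}$, then $\mathbb E|e_t(\phi)|^p\le CN^{-p/2}$. If $\Lambda>2$, then $\sqrt N\,e_t(\phi)$ is not tight.*

**Theorem 3.2.** *Assume H0–H2. Let $t\ge2$ and $p\ge1$, and let $\phi$ be a non-constant polynomial. Suppose that $y_{1:t}$ is generated by (1) and that $\mathbb E$ also averages over it. Then there is a constant $C$ such that, for all large $N$,*

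$$\exp\big(-C(\log N)^{1/k}\big)\le\mathbb E|e_t(\phi)|^p\le\exp\big(-(\log N)^{1/k}/C\big).\tag{9}$$

The lower bounds rest on a lemma that measures the effect of one heavy particle.

**Lemma 3.3.** *Let $z^1,\dots,z^N$ be i.i.d. with law $\nu$, let $\rho>0$, and put $S=\sum_i\rho(z^i)\psi(z^i)/\sum_i\rho(z^i)$. Suppose that $(\nu,\rho)\le K$ and $(\nu,\rho|\psi|)\le K$, where $K\ge1$. Suppose also that $\rho\ge w$ and $|\psi|\ge\delta>0$ on a set $B$, where $32K/\delta\le w\le N$. Then*

$$\mathbb P\Big[|S|\ge\frac{\delta w}{32KN}\Big]\ge\frac1{16}\min\{1,N\nu(B)\}.\tag{10}$$

*Proof.* We may assume $\nu(B)>0$. Let $s=\min\{\nu(B),1/(2N)\}$, and write $\nu=(1-s)\nu_0+s\nu_1$ with $\nu_1=\nu(\cdot\mid B)$. Then $\nu_0\le2\nu$. When we sample from this mixture, the events that no draw comes from $\nu_1$ and that exactly one does each have probability at least $Ns/2$.

Let $S_0$ be computed from $N$ independent draws $z^i\sim\nu_0$. Let $S_1$ be computed after replacing $z^1$ by an independent $z'\sim\nu_1$. These variables have the laws of $S$ given the two events.

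By Markov's inequality, with probability at least $1/2$ we have both $\sum_i\rho(z^i)\le8KN$ and $|\rho\psi|(z^1)\le8K$. If in addition $|S_0|<\delta w/(32KN)$, then $|\sum_{i\ge2}(\rho\psi)(z^i)|\le\delta w/2$, and so

$$|S_1|\ge\frac{\delta\rho(z')/2}{8KN+\rho(z')}\ge\frac{\delta w}{18KN}.$$

Thus one of $|S_0|$ and $|S_1|$ reaches the level in (10) with probability at least $1/4$. The probability in (10) is therefore at least $Ns/8$. □

*Proof of Theorem 3.1.* Throughout, $N$ is large, and $C$ denotes constants that do not depend on $N$ or on the levels $w$ and $\lambda$ used below.

**Moments of the weights.** By Euler's identity, $\ell((1-1/k)\xi)=h(\xi)-h'(\xi)\xi/k$ has degree at most $k-1$ in $\xi$. Since $\hat x$ minimizes $F$,

$$|\hat x-b|_{Q_t}^2\le F(\hat x)\le F((1-1/k)\xi)\le C(1+|u|)^{2k-2}.\tag{11}$$

We also have $|\log\det P|\le C\log(2+|u|)$ and $\ell(x)=L(z)+o(|z|^k)$. Hence (5) gives, with locally bounded remainders,

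$$\log q_t(x\mid u)=-\tfrac12|L(z)|_{c\bar R}^2+o(|z|^{2k}),\qquad \log\rho_t(z)=I(z)-J(z)+o(|z|^{2k}).\tag{12}$$

For $t\ge2$, the density of $\pi_{t-1}$ is $g(y_{t-1}\mid u)$ times a function lying between $e^{-C(1+|u|^2)}$ and $C$. Therefore

$$(\mu_t,\rho_t^a)=\int\exp\big((a-1)I(z)-aJ(z)+o(|z|^{2k})\big)\,\mathrm dz.$$

For $1\le a<\alpha$, the form $(a-1)I-aJ$ is at most $-|z|^{2k}/C$. For $a>\alpha$, it is positive on an open cone. This proves part 1.

Choose $V(x)=C(1+|x|)^D\ge\max\{1,|\phi(x)|\}$. The factor $V$ does not affect the preceding argument. Moreover, $\rho_sV$ is bounded when $u$ stays in a compact set, because $g$ decays faster than any Gaussian. By H0, this covers $s=1$. Thus

$$(\mu_s,(\rho_sV)^a)<\infty,\qquad 1\le s\le t,\quad 1<a<\alpha.\tag{13}$$

We also need a crude bound on $M_s=1+\max_i|\tilde x_s^i|$. From $F(\hat x)\le F(b)$ and $P\preceq Q_s$ we get $M_s\le C(|y_s|+M_{s-1}^k+\max_i|\zeta^i|)$, where the $\zeta^i$ are standard Gaussian and $M_0\le C$. By induction, for every $v\ge1$,

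$$\mathbb E[M_t^v]\le(\log N)^{C_v}.\tag{14}$$

**Upper bound.** We truncate at a level that depends on the size of the deviation, as in the Fuk–Nagaev inequalities [11]. This part of the proof applies to every polynomially bounded Borel function $\phi$ and every $t\ge1$.

Fix $a\in(1,\alpha)$, $v\ge2$, and $w\ge1$. Let $G_s$ be the event that $(\rho_jV)(z_j^i)\le w$ for all $i$ and all $j\le s$. Define

$$\Delta_s(\psi)=\frac1N\sum_i\rho_s(z_s^i)\,\psi(\tilde x_s^i)-Z_s(\pi_s,\psi),$$

$$d_s=\sup_{|\psi|\le V}\big\|1_{G_s}\min\{|\tilde e_s(\psi)|,1\}\big\|_v,\qquad \epsilon_w=\Big(\frac{w^{(2-a)_+}}N\Big)^{1/2}+\frac wN+w^{1-a}.$$

For $|\psi|\le V$, the functions

$$\psi^w(u)=\int\rho_s\psi\,1_{\{\rho_sV\le w\}}\,q_s\,\mathrm dx,\qquad \sigma(u)=\frac1w\int(\rho_sV)^2\,1_{\{\rho_sV\le w\}}\,q_s\,\mathrm dx$$

are bounded by $\sup_xg(y_s\mid x)V(x)<\infty$. On $G_s$ we have $\Delta_s(\psi)=\Pi_1+\Pi_2+\Pi_3$, where

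$$\Pi_1=\frac1N\sum_i\big(\rho_s\psi1_{\{\rho_sV\le w\}}\big)(z_s^i)-(\tilde\pi_{s-1}^N,\psi^w),$$

$$\Pi_2=\tilde e_{s-1}(\psi^w),\qquad \Pi_3=(\pi_{s-1},\psi^w-T_s\psi).$$

By (13), $|\Pi_3|\le Cw^{1-a}$ and $w\,(\pi_{s-1},\sigma)\le Cw^{(2-a)_+}$. Bernstein's inequality and $\sqrt{xy}\le x+y$ give

$$\mathbb E\big[|\Pi_1|^v\mid\mathcal F_{s-1}\big]^{1/v}\le C\Big(\frac wN(\tilde\pi_{s-1}^N,\sigma)\Big)^{1/2}+\frac{Cw}N\le C\big(\epsilon_w+|\tilde e_{s-1}(\sigma)|\big).$$

Since $\psi^w$ and $\sigma$ are bounded, their errors on $G_{s-1}$ have $L^v$ norm at most $Cd_{s-1}$. Hence

$$\|1_{G_s}\Delta_s(\psi)\|_v\le C(d_{s-1}+\epsilon_w).\tag{15}$$

Next, we have

$$\tilde e_s(\psi)=\frac{\Delta_s(\psi)-(\pi_s,\psi)\Delta_s(1)}{Z_s+\Delta_s(1)}.$$

Treating the case $|\Delta_s(1)|>Z_s/2$ separately, we get $\min\{|\tilde e_s(\psi)|,1\}\le C(|\Delta_s(\psi)|+|\Delta_s(1)|)$. As $d_0=0$, induction gives $d_s\le C\epsilon_w$ for $s\le t$.

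To bound $\mathbb P[G_t^c]$, let $E_s$ be the event that $\Delta_j(1)\ge-Z_j/2$ for all $j\le s$. For $\psi\ge0$, induction gives

$$\mathbb E\big[1_{E_s}(\tilde\pi_s^N,\psi)\big]\le\frac2{Z_s}\mathbb E\big[1_{E_{s-1}}(\tilde\pi_{s-1}^N,T_s\psi)\big]\le2^s(\pi_s,\psi).$$

A union bound, together with (13) and (15), now yields

$$\mathbb P[G_{s-1}\setminus G_s]\le\mathbb P[G_{s-1}\setminus E_{s-1}]+2^{s-1}N\mu_s(\rho_sV>w)\le C(\epsilon_w^v+Nw^{-a}).$$

Consequently,

$$\mathbb P\big[|\tilde e_t(\phi)|\ge\varepsilon\big]\le C\big(Nw^{-a}+(\epsilon_w/\varepsilon)^v\big),\qquad 0<\varepsilon\le1.\tag{16}$$

Put $\beta=\min\{1/2,1-1/a\}$ and $\omega=(a/2-1)_+$, and fix $\delta\in(0,1)$. For $1\le\lambda\le N^\beta$, take $\varepsilon=\lambda N^{-\beta}$ and $w=\lambda^{1-\delta}N^{1-\beta}$. Then $\epsilon_w\le3\lambda^{1-\delta}N^{-\beta}$, so the right side of (16) is at most

$$C\big(N^{-\omega}\lambda^{-a(1-\delta)}+\lambda^{-\delta v}\big).$$

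We take $v$ large and integrate this bound against $pN^{-\beta p}\lambda^{p-1}\mathrm d\lambda$. The remaining event $|\tilde e_t(\phi)|\ge1$ has probability at most $CN^{1-a+a\delta}$, and on it we use Hölder's inequality and (14). Since $\omega+\beta a=a-1$, the result is

$$\mathbb E|\tilde e_t(\phi)|^p\le CN^{-\beta p}+CN^{2a\delta}\big(N^{-\beta p-\omega}+N^{1-a}\big).\tag{17}$$

For the resampling step, let $p'=\max\{p,2\}$. The Marcinkiewicz–Zygmund inequality gives

$$\|e_t(\phi)-\tilde e_t(\phi)\|_p\le CN^{-1/2}\,\mathbb E\big[(\tilde\pi_t^N,|\phi|^{p'})\big]^{1/p'}\le CN^{-1/2},\tag{18}$$

where the last step is (17) applied to $|\phi|^{p'}$.

Note that $1-1/\alpha=1/\Lambda$ and $\alpha-1=1/(\Lambda-1)$. Letting $a\uparrow\alpha$ and $\delta\downarrow0$ proves the upper bound in (8). If $\Lambda<\min\{2,1+2/p\}$, we can take $a>\max\{2,1+p/2\}$ and $\delta$ small. This proves the first claim of part 3.

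**Lower bound.** Since $\mathbb E[e_t(\phi)\mid\mathcal F_t]=\tilde e_t(\phi)$, we have $\|e_t(\phi)\|_p\ge\|\tilde e_t(\phi)\|_p$. The lower Marcinkiewicz–Zygmund inequality and the Cauchy–Schwarz inequality give

$$2\,\mathbb E|e_t(\phi)|\ge\mathbb E|e_t(\phi)-\tilde e_t(\phi)|\ge\frac1{C\sqrt N}\,\mathbb E\big[(\tilde\pi_t^N,|\phi-(\tilde\pi_t^N,\phi)|)\big].$$

By (17), the last expectation tends to $(\pi_t,|\phi-(\pi_t,\phi)|)>0$. This accounts for the exponent $1/2$.

For the other two exponents, fix $\Lambda'\in(1,\Lambda)$ and $\theta\in(0,1]$. Put $\alpha'=\Lambda'/(\Lambda'-1)$ and

$$r=(\log N)^{1/(2k)}.$$

On the non-empty open cone $\{I>\Lambda'J\}$ we have $I<\alpha'(I-J)$. By scaling, the cone contains a point $(u_*,x_*)$ at which $I-J>\theta$ and $I<\alpha'\theta$. After a small perturbation, $x_*\ne0$ and, if $\phi$ is a polynomial, its leading part does not vanish at $x_*$.

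Take small closed balls $U$ and $U'$ centered at $u_*$ and $x_*$, and let $B=rU\times rU'$. Let $\mathcal K$ be a ball with $\pi_{t-2}(\mathcal K)>0$, and define

$$\kappa=\inf_{u\in rU}\int_{rU'}q_t(x\mid u)\,\mathrm dx,\qquad \tau=\inf_{u'\in\mathcal K}T_{t-1}1_{rU}(u').$$

By (12) and (1),

$$\kappa\ge N^{-\frac12\sup_{U\times U'}|L|^2_{c\bar R}-o(1)},\qquad \tau\ge N^{-\frac12\sup_U|\eta|_R^2-o(1)}.$$

If the balls are small enough, then (12) and H3 give, for large $N$,

$$\kappa\tau\ge N^{-\alpha'\theta},\qquad\text{and on }B:\quad \rho_t\ge N^\theta,\quad |\phi-(\pi_t,\phi)|\ge1/C.\tag{19}$$

We must show that the particle system reaches $B$ as often as $\kappa\tau$ suggests. Let $\nu=\tilde\pi_{t-1}^N\otimes q_t$, and put

$$\hat Z=\frac1N\sum_i\rho_{t-1}(z_{t-1}^i),\qquad Y_i=\kappa\,\big(\rho_{t-1}1_{\mathcal K\times rU}\big)(z_{t-1}^i).$$

Then $N\nu(B)\ge\sum_iY_i/\hat Z$, and hence

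$$\min\{1,N\nu(B)\}\ge\sum_i\frac{Y_i}{\hat Z+\sum_jY_j}.$$

Given $\mathcal F_{t-2}$, the $Y_i$ are i.i.d. with mean $\bar Y\ge\kappa\tau\,\tilde\pi_{t-2}^N(\mathcal K)$. The weight $\rho_{t-1}$ is bounded on $\mathcal K\times\mathbb R^n$, and its conditional mean is at most $\sup g$. So, on $\{Y_i>0\}$, the denominator has mean at most $C(1+N\bar Y)$ given $\mathcal F_{t-2}$ and $z_{t-1}^i$. By Jensen's inequality,

$$\mathbb E\min\{1,N\nu(B)\}\ge\mathbb E\Big[\frac{N\bar Y}{C(1+N\bar Y)}\Big]\ge\frac{\mathbb E[\tilde\pi_{t-2}^N(\mathcal K)]}{2C}\min\{1,N\kappa\tau\}.$$

Here $\mathbb E[\tilde\pi_{t-2}^N(\mathcal K)]\to\pi_{t-2}(\mathcal K)>0$, by (17) if $t>2$ and trivially if $t=2$.

We now apply Lemma 3.3 given $\mathcal F_{t-1}$, with $\psi=\phi-(\pi_t,\phi)$ and $w=N^\theta$. The constant $K$ can be chosen non-random, because $g$ and $g|\psi|$ are bounded. With (19), we obtain

$$\mathbb P\big[|\tilde e_t(\phi)|\ge N^{\theta-1}/C\big]\ge\min\{1,N^{1-\alpha'\theta}\}/C.\tag{20}$$

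The choice $\theta=1$ gives $\mathbb E|\tilde e_t(\phi)|^p\ge N^{-1/(\Lambda'-1)}/C$. The choice $\theta=1/\alpha'$ gives $|\tilde e_t(\phi)|\ge N^{-1/\Lambda'}/C$ with probability at least $1/C$. Letting $\Lambda'\uparrow\Lambda$ completes the proof of (8). If $\Lambda>2$, the second choice with $\Lambda'>2$, together with (18), rules out tightness. □

*Proof of Theorem 3.2.* We keep $r=(\log N)^{1/(2k)}$. The constants $C$ now do not depend on the data.

**Upper bound.** As in [8], we compare the weight of a posterior draw with the sample size. For given data, let

$$d_s=\sup_{|\psi|\le1}\mathbb E\big[|\tilde e_s(\psi)|\mid y_{1:s}\big],\qquad \chi_s=\big(\mu_s,\rho_s1_{\{\rho_s>\sqrt N\}}\big)/Z_s.$$

We split the weights at $\sqrt N$. The average of the small weights times $\psi$ has conditional variance at most $CN^{-1/2}$. The average of the large weights has mean at most $Z_s\chi_s+Cd_{s-1}$. Hence

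$$\mathbb E\big[|\Delta_s(\psi)|\mid y_{1:s}\big]\le C(d_{s-1}+N^{-1/4})+2Z_s\chi_s.$$

Since $Z_s\tilde e_s(\psi)=\Delta_s(\psi)-(\tilde\pi_s^N,\psi)\Delta_s(1)$, it follows that

$$d_s\le CZ_s^{-1}(d_{s-1}+N^{-1/4})+4\chi_s.\tag{21}$$

The mean of $\chi_s$ is the probability that $\rho_s(x_{s-1},x_s)>\sqrt N$ at the true states. By (5),

$$\log\rho_s(x_{s-1},x_s)\le C+\frac{F(x_s)}{2c}\le C\big(1+|x_{s-1}|+|x_s|+|y_s-h(x_s)|\big)^{2k}.$$

The variables on the right have sub-Gaussian tails by H0 and H1. Hence $\mathbb E\chi_s\le Ce^{-r^2/C}$.

Because $Z_s$ is the predictive density evaluated at $y_s$, for $\gamma>0$ we have

$$\mathbb P\big[Z_s<e^{-\gamma r^2}\big]\le\mathbb P\big[|y_s|>r^k\big]+Cr^{km}e^{-\gamma r^2}\le Ce^{-r^2/C}+Cr^{km}e^{-\gamma r^2}.\tag{22}$$

Outside these events, (21) gives $d_t\le Ce^{t\gamma r^2}(N^{-1/4}+\sum_s\chi_s)$, and we always have $d_t\le2$. Choosing $\gamma$ small gives $\mathbb Ed_t\le e^{-r^2/C}$.

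The bound (14) also holds for random data. Truncating $\phi$ at a level $\Gamma$ therefore gives

$$\mathbb E|\tilde e_t(\phi)|\le\Gamma\,\mathbb Ed_t+(\log N)^C/\Gamma.$$

With $\Gamma=e^{\gamma'r^2}$ and $\gamma'$ small, this is at most $e^{-r^2/C}$. Interpolation with (14) extends the bound to $L^p$. Resampling adds at most $N^{-1/2}(\log N)^C$, by the first inequality in (18).

**Lower bound.** We have $h'(\xi)\xi=k\eta(\xi)+O(|\xi|^{k-1})$. By H1 and H2, there is thus a closed ball $\mathcal K$ on which

$$\xi^\top H^\top\bar R^{-1}\eta(\xi)\ge1,\qquad \xi=\xi_t(u).\tag{23}$$

The density of $\pi_{t-1}$ is positive, so for some $\delta_0>0$ the event $\mathcal A=\{\pi_{t-1}(\mathcal K)\ge\delta_0\}$ has positive probability. Fix $y_{1:t-1}$ in $\mathcal A$, and treat $y=y_t$ as a variable.

For $u\in\mathcal K$, the function $\log\rho_t$ is a polynomial in $(x,y)$ with uniformly bounded coefficients. Along the curve $x=s\xi$, $y=h(s\xi)$, $s\ge0$, it equals

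$$\frac{s^{2k}}{2c}\big|PH^\top\bar R^{-1}\eta(\xi)\big|_P^2+O(1+s^{2k-1}).$$

By (23), the leading coefficient is bounded away from zero on $\mathcal K$. Hence $\rho_t=3N/2$ at some point of the curve with $s\le Cr$.

Near this point, the gradients of $\log\rho_t$ and $h$ are at most $r^C$. There are therefore balls $\mathcal X_u$ and $\mathcal Y_u$ around its two coordinates, of radius $\varrho=r^{-C_1}$, such that

$$N\le\rho_t\le2N\quad\text{and}\quad|y-h(x)|\le1\qquad\text{on }\mathcal X_u\times\mathcal Y_u.$$

On this product, $f_t(x\mid u')\,g(y\mid x)\ge e^{-Cr^2}$ for all $u'\in\mathcal K$. So, for a suitable $C_2$, every $\mathcal Y_u$ is contained in

$$\mathcal Y=\big\{y:\ |y|\le C_2r^k,\ Z_t(y)\ge e^{-C_2r^2}\big\}.$$

For $y\in\mathcal Y$ we have $\sup_xg(y\mid x)|\phi(x)|\le r^C$, and thus $|(\pi_t,\phi)|\le e^{Cr^2}$. The moment conditions of Lemma 3.3 then hold for $\nu=\tilde\pi_{t-1}^N\otimes q_t$ and $\psi=\phi-(\pi_t,\phi)$, with $K=e^{Cr^2}$.

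Whatever the value of $(\pi_t,\phi)$, we have $|\psi|\ge\delta:=\varrho^{\deg\phi}/C$ on a fixed fraction of $\mathcal X_u$. To see this, rescale $\mathcal X_u$ to the unit ball. Then $\varrho^{-\deg\phi}\psi$ becomes a polynomial with a fixed non-zero leading part, so its $L^2$ norm is bounded below. Its $L^4$ and $L^2$ norms are equivalent, and the Paley–Zygmund inequality gives the claim.

We apply Lemma 3.3 with $w=N$ and $B_y=\{N\le\rho_t\le2N,\ |\psi|\ge\delta\}$. This is allowed because $r^2=o(\log N)$. Since $(\nu,\rho_t1_{B_y})\le\min\{\sup g,\,2N\nu(B_y)\}$, we get, for $y\in\mathcal Y$,

$$\mathbb E\big[|\tilde e_t(\phi)|\mid\mathcal F_{t-1},y_{1:t}\big]\ge e^{-Cr^2}\iint_{B_y}f_t(x\mid u)\,g(y\mid x)\,\mathrm dx\,\tilde\pi_{t-1}^N(\mathrm du).$$

We integrate over $\mathcal Y$ against $Z_t(y)\,\mathrm dy$, and keep only $u\in\mathcal K$ and $(x,y)\in\mathcal X_u\times\mathcal Y_u$. This gives

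$$\mathbb E|e_t(\phi)|\ge\mathbb E|\tilde e_t(\phi)|\ge e^{-Cr^2}\,\mathbb E\big[1_{\mathcal A}\,\tilde\pi_{t-1}^N(\mathcal K)\big].$$

By (17) and bounded convergence, the last expectation has a limit of at least $\delta_0\mathbb P[\mathcal A]>0$. Jensen's inequality extends the bound to every $p\ge1$. □

## 4. PRACTICAL IMPLICATIONS

The number $\Lambda$ depends neither on the data nor on the process noise. We now compare several design choices under H0–H2.

- The *bootstrap filter* has bounded weights, and for fixed data its rate is $N^{-1/2}$ in every $L^p$. Its data-averaged error for bounded $\phi$ is at most a negative power of $N$. Indeed, $\chi_s=0$ in (21) for large $N$, and (22) can be used with $r^2=\log N$.
- *Scaling the covariance* by a large $c$ moves $\Lambda$ towards $1$. No fixed $c$ gives the rate $N^{-1/2}$ for all $p$, and (9) holds for every $c$.
- A *covariance floor*, $cP+\varepsilon\,\mathrm{Id}$, implements the proviso of [4]. By (11), it gives $\log(\rho_tV)\le C(1+|u|)^{2k-2}$. Then (13) holds for all $a$, and the fixed-data rate is $N^{-1/2}$ in every $L^p$. The data-averaged error still obeys (9), since the floor only changes the positive leading coefficient in the proof above.
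- A *Student's t-distribution* with parameters $\hat x$ and $P$, as discussed in [4], has bounded weights for fixed data when $\xi_t=b_t$. In that case $1/q_t$ is polynomially bounded in $(b,x)$, while $f_t\,g\le Ce^{-(|b|^2+|x|^2)/C}$.
- The *regeneration step* of [3, 4] redraws the particles when their mean weight is below a threshold $\gamma_s<Z_s$. It does not remove the fixed-data lower bounds at $t=2$, when each particle is drawn from its own ancestor. Since $\rho_1$ is bounded, we can truncate $\rho_2$ at a large constant and apply Hoeffding's inequality. Both first attempts are then accepted outside an exponentially unlikely event, so (20) persists.

Condition H0 cannot simply be dropped. If $\pi_0$ is a non-degenerate Gaussian, the term $|\eta(u)|_R^2$ is absent from $I$ and $J$ at $t=1$, and $I/J$ is unbounded. Lemma 3.3 with $\nu=\mu_1$ then gives (20) for every $\Lambda'$. Thus, even for fixed data, there is no polynomial rate at $t=1$.

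**Example 4.1** (Random walk with a polynomial sensor). *Let $b_t(u)=u$ in any dimension, and use the extended Kalman distribution. Since $L(u,-u)=(1-2k)\eta(u)$,*

$$\Lambda\ge\frac{1+(2k-1)^2}2\ge5.$$

*For every sensor satisfying H2 and all noise covariances, the weights therefore have infinite variance and the central limit theorem fails. In the setting of Theorem 3.1,*

$$\mathbb E|e_t(\phi)|\ge N^{-1/5-o(1)},\qquad \mathbb E|e_t(\phi)|^4\ge N^{-1/4-o(1)}.$$

**Example 4.2** (Non-linear benchmark model). *The model of [1, 2] and [4, Example 4.2] has*

$$b_t(u)=\frac u2+\frac{25u}{1+u^2}+8\cos(1.2t),\qquad h(x)=\frac{x^2}{20},\qquad Q_t=10,\qquad R=1.$$

*We assume H0. The extended Kalman update gives $P=100/(10+b^2)$ and $\hat x=b/2+O(1/|b|)$. With $A=1/2$ and $x=-su$, definition (7) becomes*

$$\Lambda=\max_{s\ge0}\frac{1+(s+1/4)^2/(c\bar R)}{1+s^4}.\tag{24}$$

*For $c\bar R=1$, the value at $s=2/3$ is $2385/1552>3/2$. Hence the $L^4$ bound $C/N^2$ fails at every $t\ge2$ and for every data sequence, even for the posterior mean. The maximizer is the unique positive root of $8s^5+6s^4+17s^3-8s-2$.*

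*The unscented update with sigma points $b,\ b\pm\sqrt{3Q_t}$ and weights $2/3,\ 1/6,\ 1/6$ is exactly (3) with $\bar e=1/2$ and $\bar R=3/2$. Linearizing a second time, at $\hat x$, gives $A=1/4$. The resulting values, rounded, are as follows.*

| Importance distribution | $\Lambda$ | Order of the fourth error moment | Critical $p=2/(\Lambda-1)$ |
|---|---|---|---|
| Extended Kalman | 1.537 | $N^{-1.863}$ | 3.73 |
| Unscented | 1.312 | $N^{-2}$ | 6.42 |
| Linearized twice | 1.042 | $N^{-2}$ | 47.4 |

*The rate $N^{-1/2}$ holds in $L^p$ below the critical $p$ and fails above it. By (24), inflating the extended Kalman variance by 6% already restores the $L^4$ bound. For all three distributions, the data-averaged mean square error in the posterior mean is $\exp(-\Theta(\sqrt{\log N}))$.*

## 5. CONCLUSION

Under H0–H3, we have found the exact $L^p$ exponents of particle filters with linearized Kalman importance distributions. The extended Kalman distribution narrowly misses the $L^4$ rate of [3, 4] in the benchmark model, and it loses the central limit theorem for every random walk in this class. Averaged over data from the model, its error in polynomial moments has no polynomial rate. The results are asymptotic and concern a fixed time. They do not say how large $N$ must be before these rates become visible.
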